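# Exceptional Periods in Rational Learning: Sharp Criteria for Exchangeable Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a repeated game, one player uses the same completely mixed action in every period. The other forecasts with a prior over mixed actions whose support contains the true one. I find the necessary and sufficient condition on the prior for forecast errors to be $o(t^{-1/2})$ with density one, and the corresponding condition for all periods. The first is strictly weaker than absolute continuity, and the second is strictly stronger. I also give sharp bounds on the frequency of the periods in which this rate fails.

Key words: Repeated Games, Rational Learning, Exchangeability, Speed of Convergence

Journal of Economic Literature classification numbers: C11, D83.

## 1. Introduction

This paper asks how far Sandroni's [97] theorem on fast learning can be improved in the standard Bayesian model of an unknown mixed action.

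Sandroni showed that, under absolute continuity and two regularity restrictions, forecast errors are $o(t^{-1/2})$ outside a set of periods of density zero (see also Sandroni and Smorodinsky [99]). His examples show that the exceptional periods cannot be dropped and that the converse fails. In those examples, the mistakes are written into the belief date by date. They leave open what happens when the belief treats all dates alike and the mistakes come from the data.

Suppose that the opponent always uses a completely mixed action $\theta$, and that the learner has any prior over mixed actions with $\theta$ in its support. Let $h_k$ be the prior probability that the mixed action is farther than $2^{-k-1}$ from $\theta$, given that it is within $2^{-k}$ of $\theta$. This sequence decides each of the following almost sure properties.

| Property | Necessary and sufficient condition |
|---|---|
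| Errors are $o(t^{-1/2})$ with density one | $\sum h_k^q<\infty$ for every $q>1$ |
| Absolute continuity | $\sum h_k<\infty$ |
| Errors are $o(t^{-1/2})$ in all periods | $\sum h_k\sqrt{\log(e/h_k)}<\infty$ |

The middle line is classical. The other two are proved here. In this model, they show exactly how much Sandroni's hypothesis can be weakened, and how much it must be strengthened to remove the exceptional periods. They require no smoothness of the prior and do not depend on the number of actions.

The first line comes from a quantitative result. Let $p$ be the infimum of the exponents $q>1$ for which $\sum h_k^q$ converges. For every $M>0$, the periods with an error above $M/\sqrt t$ have upper density between
$$1-(2p-1)^{-2}\qquad\text{and}\qquad 1-e^{-4(p-1)}.$$
Both bounds are attained for every $p$. I also show that, under absolute continuity, errors in this model are $o(\sqrt{\log\log t/t})$ in all periods, and that no better rate holds for all such priors.

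When all probabilities are bounded away from zero, the criterion of Kabanov, Liptser and Shiryaev [77] makes absolute continuity equivalent to square summability of the one-period errors. Square summability characterizes neither of the other two properties. For exchangeable beliefs, Diaconis and Freedman [90] and Berti, Crimaldi, Pratelli and Rigo [09] compare Bayesian forecasts with empirical frequencies. Poland and Hutter [06] bound cumulative expected errors for countable Bernoulli models, using the prior weights at successive scales around the truth. To my knowledge, neither criterion is in this literature.

The proofs use two older ideas. One is the link between mixtures of likelihood ratios and boundary crossings (Robbins and Siegmund [70]). For sufficiently regular priors, the third line parallels the Kolmogorov–Erdős test (Erdős [42]). The other is Strassen's [64] calculation of the time a random walk spends above an iterated-logarithm boundary, which is the source of the expression $1-e^{-4(p-1)}$. An arbitrary prior need not produce a regular boundary, and mistaken hypotheses on different sides of $\theta$ may cancel in the forecast. Lemmas A.2 and A.3 deal with these difficulties.

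## 2. The Model

Two players play a finite stage game infinitely often and observe each other's actions. Player 2 has the action set $A$, with $|A|\ge2$. For mixed actions $\phi,\theta\in\Delta(A)$, write $\|\phi-\theta\|=\frac12\sum_a|\phi_a-\theta_a|$.

After every history, player 2 uses the mixed action $\theta$, where $\theta_a>0$ for all $a$. Player 1 uses an arbitrary strategy, which he knows. It may or may not be a best response.

Player 1 believes that player 2 drew a mixed action $\phi$ from a Borel prior $\pi$ and uses it forever. By de Finetti's theorem, these are exactly the exchangeable beliefs about player 2's actions. Throughout, I assume that $\theta$ is in the support of $\pi$.

Let $N_t=(N_{t,a})_{a\in A}$ count player 2's actions in the first $t$ periods. The likelihood ratio, the posterior and the forecast are
$$L_t(\phi)=\prod_a(\phi_a/\theta_a)^{N_{t,a}},\qquad d\pi_t=\frac{L_t\,d\pi}{\int L_t\,d\pi},\qquad \hat\theta_t=\int\phi\,d\pi_t .$$
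The true distribution of play is $P$, and "almost surely" refers to $P$.

## 3. Main Concepts and Results

**Definition 1.** *The error $d_l(t)$ is the largest difference, after $t$ periods, between player 1's conditional probability and the true conditional probability of an event determined by the next $l$ periods. Beliefs and strategies merge if $\sup_l d_l(t)\to0$ almost surely.*

Coupling the two plays period by period gives
$$\|\hat\theta_t-\theta\|=d_1(t)\le d_l(t)\le l\int\|\phi-\theta\|\,d\pi_t. \tag{1}$$

**Definition 2.** *Given $l$ and $M>0$, period $t$ is exceptional if $\sqrt t\,d_l(t)>M$. The upper density of the exceptional periods is*
$$D_l(M)=\limsup_{T\to\infty}\frac1T\,\#\{t\le T:\sqrt t\,d_l(t)>M\}.$$
*Learning is fast with density one if $D_l(M)=0$ almost surely for all $l$ and $M$. It is fast in all periods if $\sqrt t\,d_l(t)\to0$ almost surely for all $l$.*

The first of these two notions is Sandroni's. To describe the prior near the truth, let
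$$B_k=\{\phi:\|\phi-\theta\|\le2^{-k}\},\qquad S_k=B_k\setminus B_{k+1},\qquad b_k=\pi(B_k)>0$$
for $k\ge0$. I call $S_k$ the $k$-th shell.

**Definition 3.** *The hazard rates of the prior at $\theta$ are $h_k=\pi(S_k)/b_k\in[0,1)$. Its exponent at $\theta$ is*
$$p=\inf\Big\{q>1:\sum_k h_k^q<\infty\Big\},$$
*with $p=\infty$ if there is no such $q$.*

The following known fact serves as a benchmark.

**Proposition 1.** *Beliefs and strategies merge if and only if $\sum h_k<\infty$.*

**Proof.** Merging is equivalent to absolute continuity of the true distribution of play with respect to the believed one (Blackwell and Dubins [62], Kalai and Lehrer [94]). By the law of large numbers, absolute continuity holds exactly when $\pi(\{\theta\})>0$. Finally, $\pi(\{\theta\})=\prod_k(1-h_k)$. q.e.d.

The first main result bounds the frequency of the exceptional periods.

**Proposition 2.** *For every $l$ and $M>0$, almost surely,*
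$$1-\frac1{(2p-1)^2}\ \le\ D_l(M)\ \le\ 1-e^{-4(p-1)}.$$
*Both bounds are read as $1$ when $p=\infty$.*

**Proof.** See Appendix.

**Corollary 1.** *Learning is fast with density one if and only if $\sum h_k^q<\infty$ for every $q>1$.*

The second main result says when there are only finitely many exceptional periods. Let $\psi(h)=h\sqrt{\log(e/h)}$, with $\psi(0)=0$.

**Proposition 3.** *If $\sum\psi(h_k)<\infty$, then learning is fast in all periods. Otherwise, $\limsup_t\sqrt t\,d_1(t)=\infty$ almost surely.*

**Proof.** See Appendix.

Here is the intuition for $\psi$. The odds on the $k$-th shell, against the ball inside it, start near $h_k$. A run of luck raises them to $y$ with probability about $h_k/y$, and takes about $t=4^k\log(1/h_k)$ periods. The resulting error is about $y2^{-k}$. It reaches $t^{-1/2}$ when $y$ is only $1/\sqrt{\log(1/h_k)}$.

In the examples, player 2 has two actions and $\theta=1/2$. Set $h_0=h_1=0$. Any further rates in $[0,1)$ are obtained by placing mass $h_k\prod_{j<k}(1-h_j)$ on $S_k$, and the remaining mass at $1/2$. These priors are supported in $[1/4,3/4]$. So both of Sandroni's regularity restrictions hold whenever player 1 uses a pure strategy.

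**Example 1.** *Let $h_k=1/k$ for $k\ge2$, with mass spread uniformly within each shell. The prior has a density, so beliefs and strategies do not merge. By Corollary 1, learning is nevertheless fast with density one.*

**Example 2.** *Let $h_2=0$ and $h_k=1/(k(\log k)^\beta)$ for $k\ge3$, where $\beta>1$. Beliefs and strategies merge. Learning is fast in all periods if $\beta>3/2$. If $\beta\le3/2$, then $\sqrt t\,d_1(t)$ is almost surely unbounded.*

The next example shows that neither bound in Proposition 2 can be improved. It is verified in the Appendix.

**Example 3.** *Fix $p\in(1,\infty)$. Both priors below have exponent $p$.*

*(a) Let $h_k=k^{-1/p}$ for $k\ge2$, with mass spread uniformly within each shell. Then $D_l(M)=1-e^{-4(p-1)}$ almost surely.*

*(b) Let $h_k=j^{-1/p}$ if $k=2^j$ with $j\ge2$, and $h_k=0$ otherwise. Put the mass of $S_k$ at $1/2+2^{-k}$. Then $D_l(M)=1-(2p-1)^{-2}$ almost surely.*

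It remains to find how large the exceptional errors can be under absolute continuity.

**Definition 4.** *A function $\alpha:\mathbb N\to[1,\infty)$ is admissible if it is nondecreasing and $\alpha(t^2)/\alpha(t)$ is bounded.*

**Proposition 4.** *Assume that $\pi(\{\theta\})>0$ and that $\alpha$ is admissible. If*
$$\sum_k\frac{\psi(h_k)}{\alpha(4^k)} \tag{2}$$
*converges, then $\sqrt t\,d_l(t)/\alpha(t)\to0$ almost surely for every $l$. If it diverges, then $\limsup_t\sqrt t\,d_1(t)/\alpha(t)=\infty$ almost surely.*

**Proof.** See Appendix.

**Corollary 2.** *(a) If $\pi(\{\theta\})>0$, then $d_l(t)=o(\sqrt{\log\log t/t})$ almost surely for every $l$.*

*(b) Let $\varepsilon_t>0$ tend to zero. Give the priors on the rational completely mixed actions the total variation metric. There is a residual set of these priors such that, for every rational completely mixed $\theta$, we have $\pi(\{\theta\})>0$ and*
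$$\limsup_{t\to\infty}\frac{d_1(t)}{\varepsilon_t\sqrt{\log\log t/t}}=\infty\quad\text{almost surely.}$$

**Proof.** See Appendix.

Thus, exceptional periods are topologically typical among priors on the rational mixed actions, although every such action receives a grain of truth. The use of Baire category for priors goes back to Freedman [65].

The results also apply to some opponents who react to the play. Suppose that player 2 uses a finite automaton whose state is a known function of the history, and that the prior makes the mixed actions at different states independent. The actions at successive visits to a state can be read off an i.i.d. sequence, and only they affect the posterior for that state. Hence the results hold for the one-period forecasts at any state that is visited infinitely often and satisfies the assumptions of Section 2, with $t$ counting visits. I do not treat priors that are correlated across states, or true actions that are not completely mixed.

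## Appendix

All claims are trivial if $\pi(\{\theta\})=1$, so assume otherwise. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\theta$, $\pi$ and parameters that have been fixed.

On $V=\{v\in\mathbb R^A:\sum_a v_a=0\}$, use the inner product $\langle x,v\rangle=\sum_a x_av_a/\theta_a$ and its norm $|\cdot|$. Then $\|v\|\le|v|\le C\|v\|$. Write
$$v=\phi-\theta,\qquad x_t=N_t-t\theta,\qquad \ell_t=\log L_t .$$
The process $x_t$ is a random walk in $V$ with bounded, centered steps and identity covariance. Extend it linearly to real $t$. Let $P_\phi$ be the law of i.i.d. actions with distribution $\phi$.

I use four standard facts.

**(F1) Hewitt–Savage law.** A function of player 2's actions that is invariant under finite permutations is almost surely constant. This applies to $D_1(M)$ and to the upper limit of any function of $(t,N_t)$. I combine it with Fatou's lemma: if events have probabilities bounded away from zero, then with positive probability infinitely many of them occur.

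**(F2) Hoeffding's maximal inequality.** For $T\ge1$, $P(\max_{t\le T}|x_t|\ge y)\le Ce^{-cy^2/T}$.

**(F3) Singular mixtures.** If $\sigma$ is a finite measure on $\Delta(A)$ with $\sigma(\{\theta\})=0$, then the martingale $\int L_t\,d\sigma$ tends to zero almost surely. Indeed, it is the density process of a measure singular to $P_\theta$.

**(F4) Moderate deviations** (Mogulskii [76]). Suppose that $\lambda_j\to\infty$ and $\lambda_j/T_j\to0$. On a fixed interval $[0,U]$, let $X_j(u)=x_{uT_j}/\sqrt{T_j\lambda_j}$. Put $J(f)=\frac12\int_0^U|f'|^2$ if $f$ is absolutely continuous with $f(0)=0$, and $J(f)=\infty$ otherwise. For closed $\mathcal K$ and open $\mathcal O$ in the uniform topology,
$$\limsup_j\frac{\log P(X_j\in\mathcal K)}{\lambda_j}\le-\inf_{\mathcal K}J,\qquad \liminf_j\frac{\log P(X_j\in\mathcal O)}{\lambda_j}\ge-\inf_{\mathcal O}J .$$

The first step is to smooth the hazard rates. Define
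$$\bar h_n=\max_k h_k2^{-|k-n|},\qquad \Lambda_n=\log(1/\bar h_n).$$
Then $|\Lambda_{n+1}-\Lambda_n|\le\log2$, so $\Lambda_n=O(n)$. If $h_k\to0$, then $\Lambda_n\to\infty$. Call $k$ a *peak* if $h_k=\bar h_k$.

**Lemma A.1.** *(a) For $q\ge1$, the series $\sum h_k^q$, $\sum\bar h_k^q$ and $\sum_{k\text{ peak}}h_k^q$ converge or diverge together.*

*(b) Let $\alpha$ be admissible, and put $\omega_k=\sqrt{1+\Lambda_k}/\alpha(4^k)$. Then (2) converges if and only if $\sum\omega_kh_k$ does.*

**Proof.** An index $k$ attaining the maximum in $\bar h_n$ is a peak, because $\bar h_n\ge\bar h_k2^{-|k-n|}$. Hence $\sum\bar h_n^q\le3\sum_{k\text{ peak}}h_k^q$. This proves (a).

For (b), note that $\omega_kh_k\le\psi(h_k)/\alpha(4^k)$, with equality at peaks. The function $\psi$ is increasing, and $\psi(2^{-j}h)\le2^{-j}\sqrt{1+j}\,\psi(h)$. Admissibility gives $\alpha(4^k)\le C(1+|k-n|)^C\alpha(4^n)$. So, if the peak $k$ attains the maximum in $\bar h_n$, then
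$$\frac{\psi(h_n)}{\alpha(4^n)}\le C\,2^{-|k-n|}(1+|k-n|)^C\,\omega_kh_k .$$
Summing over $n$ proves (b). q.e.d.

Given a period $t$, let $n$ satisfy $4^n\le t<4^{n+1}$, and write $\Lambda=\Lambda_n$. Call $t$ *$K$-regular* if $|x_t|\le K\sqrt{t\Lambda}$. By (F2), the probability that some period in $[4^n,4^{n+1})$ is not $K$-regular is at most $C\bar h_n^{\,cK^2}$. Lemma A.1 and the Borel–Cantelli lemma give:

**(R)** If $p<\infty$, there is $K$ such that, almost surely, all sufficiently late periods are $K$-regular.

The next lemma ties the forecast error to the weight of the hypotheses that the data have greatly favored:
$$Y_t=\frac1{b_n}\int_{\{\ell_t\ge\Lambda/2\}}L_t\,d\pi .$$

**Lemma A.2.** *Assume that $h_k\to0$, and fix $K$, $l$ and $M$. There is $R>0$ such that, with*
$$\Gamma_t=\{\phi:\Lambda^{-1}<\sqrt t\,|v|\le R\sqrt\Lambda\},$$
*the following hold as $t\to\infty$, uniformly over histories at which $t$ is $K$-regular.*

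*(a) Every shell $S_k$ that meets $\Gamma_t$ has $|k-n|=O(\log\Lambda)$, $\Lambda_k\sim\Lambda$ and $b_k\sim b_n$. Also, $\pi(\Gamma_t)\le C\Lambda e^{-\Lambda}b_n$, and $L_t\le2$ outside $\Gamma_t$.*

*(b) If $\sqrt t\,|v|=O(\sqrt\Lambda)$, then $\ell_t(\phi)=\langle x_t,v\rangle-\frac t2|v|^2+o(1)$.*

*(c) The errors satisfy*
$$c\sqrt\Lambda\,\min(1,Y_t)-o(1)\le\sqrt t\,d_1(t)\le\sqrt t\,d_l(t)\le C\sqrt\Lambda\,Y_t+o(1).$$

*(d) If $t$ is exceptional, then $\ell_t\ge(1-o(1))\Lambda$ on a subset of $\Gamma_t$ of positive prior probability.*

**Proof.** We have $\ell_t=\sum_aN_{t,a}\log(1+v_a/\theta_a)$ and $\Lambda=O(\log t)$. Taylor's formula gives (b), with remainder $O(|x_t||v|^2+t|v|^3)=O(\Lambda^{3/2}/\sqrt t)$.

Put $w=\sqrt t\,|v|$. For large $t$, regularity gives $N_{t,a}\ge t\theta_a/2$. Also, $\log(1+u)\le u-cu^2$ for $-1\le u\le1/\min_a\theta_a$. So there is $c_0>0$ such that, for every $\phi$,
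$$\ell_t(\phi)\le\langle x_t,v\rangle-c_0w^2\le K\sqrt\Lambda\,w-c_0w^2. \tag{3}$$
Take $R=2K/c_0$. On $S_k$, $w$ is of order $2^{n-k}$. Consider three regions.

*The region $\Gamma_t$.* For a suitable constant $C_0$, the shells with $2^{|k-n|}\le C_0\Lambda$ cover $\{\Lambda^{-1}<w\le\Lambda\}$, and hence $\Gamma_t$. Since $h_k\le e^{-\Lambda}2^{|k-n|}$, their hazard rates sum to at most $C\Lambda e^{-\Lambda}$, which tends to zero. The identity $b_{k+1}=(1-h_k)b_k$ now gives $b_k\sim b_n$ for these shells. Their total mass is therefore at most $C\Lambda e^{-\Lambda}b_n$. Also, $|\Lambda_k-\Lambda|\le|k-n|\log2=o(\Lambda)$.

*The inner region $w\le\Lambda^{-1}$.* It lies in $B_n$, and the rest of $B_n$ is covered by the shells just considered. So its mass is $(1+o(1))b_n$. By (b), $\ell_t=o(1)$ there.

*The outer region $w>R\sqrt\Lambda$.* By (3), $\ell_t\le-c_0w^2/2$ there. Since $h_k\to0$, we have $b_k\le C2^{n-k}b_n$ for $k\le n$. Hence
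$$\int_{\text{outer}}(1+w)\sqrt{L_t}\,d\pi\le Cb_n\sum_{j:\,2^j\ge c\sqrt\Lambda}4^je^{-c4^j}=o(b_n).$$

These estimates prove (a). They also show that $\{\ell_t\ge\Lambda/2\}\subset\Gamma_t$, and that the integral of $L_t$ over the rest of $\Gamma_t$ is at most $C\Lambda e^{-\Lambda/2}b_n$. Using $L|\log L|\le\sqrt L$ for $L\le1$, we obtain
$$\int L_t\,d\pi=b_n(1+Y_t+o(1)),$$
$$\int wL_t\,d\pi\le b_n\big(R\sqrt\Lambda\,Y_t+o(1)\big),\qquad \int\ell_tL_t\,d\pi\ge b_n\big(\tfrac12\Lambda Y_t-o(1)\big).$$

The first two relations and (1) give the upper bound in (c). For the lower bound, (3) gives $\langle x_t,v\rangle\ge\ell_t(\phi)$. Integrating against the posterior,
$$K\sqrt{t\Lambda}\,|\hat\theta_t-\theta|\ \ge\ \langle x_t,\hat\theta_t-\theta\rangle\ \ge\ \int\ell_t\,d\pi_t\ \ge\ \frac{\frac12\Lambda Y_t-o(1)}{1+Y_t+o(1)} .$$
This proves (c).

If $t$ is exceptional, then (c) gives $Y_t\ge c/\sqrt\Lambda$. By (a), the prior average of $L_t$ over $\Gamma_t$ is then at least $c\Lambda^{-3/2}e^\Lambda$. This proves (d). q.e.d.

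When the hazard rates do not tend to zero, cancellation is ruled out by a different argument.

**Lemma A.3.** *There are $c,C>0$ such that, for all $r\in(0,1]$, all $t\ge1$ and all $\xi\in\Delta(A)$ with $\xi_a\ge\theta_a/2$ for every $a$,*
$$P_\xi\Big(\pi_t\{\phi:\|\phi-\theta\|\ge r\}\ge\tfrac12\ \text{ and }\ d_1(t)\le cr\Big)\le\frac C{r\sqrt t}.$$

**Proof.** For distinct actions $a,a'$, let
$$F_{aa'}=\{\phi:\phi_a\ge\theta_a+r/|A|,\ \phi_{a'}\le\theta_{a'}\}.$$
These sets cover $\{\|\phi-\theta\|\ge r\}$. So it suffices to fix a pair and bound the probability that $\pi_t(F_{aa'})\ge1/(2|A|^2)$ and $d_1(t)\le cr$. Call a count vector *cancelling* if it has both properties.

Let $N$ be cancelling. For $0\le i\le N_{a'}$, put $N^i=N+i(\mathbf 1_a-\mathbf 1_{a'})$. Write $I(N)=\int\prod_s(\phi_s/\theta_s)^{N_s}d\pi$, and define
$$g(i)=\log I\big(N+i\mathbf 1_a+(1-i)\mathbf 1_{a'}\big),\qquad 0\le i\le N_{a'}+1 .$$
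By the Cauchy–Schwarz inequality, $g$ is convex. The forecast $\hat\theta$ at the count $N^i$ satisfies
$$\log\frac{\hat\theta_a/\theta_a}{\hat\theta_{a'}/\theta_{a'}}=g(i+1)-g(i).$$

We have $e^{g(0)}\le I(N)/\theta_{a'}$. For $1\le i\le N_{a'}$, restricting the integral to $F_{aa'}$ gives $e^{g(i)}\ge(1+r/|A|)^iI(N)/(2|A|^2)$. Therefore,
$$g(i+1)-g(i)\ge\frac{g(i)-g(0)}i\ge\log(1+r/|A|)-\frac Ci .$$
If $C_1$ is large and $c$ is small, the error at $N^i$ thus exceeds $cr$ whenever $i\ge C_1/r$. Hence each line in the direction $\mathbf 1_a-\mathbf 1_{a'}$ contains at most $C/r$ cancelling vectors.

Conditional on the line, $N_{t,a}$ is binomial with $m=N_{t,a}+N_{t,a'}$ trials, and its success probability is bounded away from zero and one. Each of its values has probability at most $C/\sqrt{1+m}$. The expectation of this bound is at most $C/\sqrt t$. q.e.d.

The last lemma is Strassen's variational bound. I include a short proof.

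**Lemma A.4.** *Let $\gamma>0$ and $\beta\in(0,1)$. If $F=\{u\in(0,s]:|f(u)|^2\ge2\gamma u\}$ has Lebesgue measure at least $\beta s$, then*
$$J(f)\ge\gamma\Big(1+\frac14\log\frac1{1-\beta}\Big).$$

**Proof.** Assume that $J(f)<\infty$, and let $y(u)=|f(u)|/\sqrt u$. Then $y(u)^2\le\int_0^u|f'|^2$, which tends to zero with $u$. So $F$ has a least element $u_0>0$, with $y(u_0)^2=2\gamma$, and a greatest element $u_1$. Almost everywhere,
$$|f'|^2\ge\big((\sqrt u\,y)'\big)^2\ge\frac{y^2}{4u}+\frac{(y^2)'}2 .$$
Integrate over $[u_0,u_1]$, and use $y(u_1)\ge y(u_0)$ and $\int_0^{u_0}|f'|^2\ge2\gamma$. This gives $2J(f)\ge2\gamma+\frac\gamma2\int_Fdu/u$. Finally, $\int_Fdu/u\ge\int_{(1-\beta)s}^sdu/u$. q.e.d.

**Proof of Proposition 2.**

*Step 1: the upper bound.* Assume that $p<\infty$, and take $\beta$ with $1-e^{-4(p-1)}<\beta<1$. Choose $\gamma<1$ and $q$ such that
$$\gamma\Big(1+\frac14\log\frac1{1-\beta}\Big)>q>p .$$
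Since $\langle x,v\rangle-\frac t2|v|^2\le|x|^2/(2t)$, (R) and Lemma A.2(b),(d) show that late exceptional periods satisfy
$$|x_t|^2\ge(2-o(1))\,t\Lambda. \tag{4}$$

Let $X_m(u)=x_{u4^m}/\sqrt{4^m\Lambda_m}$ on $[0,1]$. Let $\mathcal K$ be the set of continuous paths that satisfy the hypothesis of Lemma A.4 for some $s\in[1/4,1]$. It is closed, by compactness of $[1/4,1]$ and Fatou's lemma. By (F4), $P(X_m\in\mathcal K)\le\bar h_m^q$ for large $m$. By Lemma A.1, almost surely only finitely many $X_m$ are in $\mathcal K$.

Suppose that $D_l(M)>\beta+2\varepsilon$ on some path. Then, for infinitely many $T$, at least $\beta T$ periods in $(\varepsilon T,T]$ are exceptional. Take $m$ with $4^{m-1}<T\le4^m$. For each of these periods $t$, we have $\Lambda=\Lambda_m+O(1)$, and the walk moves by $O(1)$ on $[t-1,t]$. So (4) gives $X_m\in\mathcal K$ for infinitely many $m$. Hence $D_l(M)\le\beta$ almost surely.

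*Step 2: the lower bound when $h_k\to0$.* By (1), it suffices to take $l=1$. Assume that $p>1$. Fix $1<q<q'<p$, and $\varepsilon>0$ with $(1+\varepsilon)^2q<q'$. Put $\kappa=2q-1$. Define
$$g(u)=\frac{1+\kappa u}{\sqrt{2\kappa}}\quad\text{on }[\kappa^{-2},1],$$
and let $g$ be linear on $[0,\kappa^{-2}]$ with $g(0)=0$. Direct calculation gives $\frac12\int_0^1(g')^2=(\kappa+1)/2=q$.

Let $k$ be a large peak, so that $h_k=e^{-\Lambda_k}$. Split $S_k$ into at most $C\Lambda_k^{|A|}$ cells of diameter at most $2^{-k}/\Lambda_k$. Some cell $G_k$ has
$$\pi(G_k)\ge c\,\Lambda_k^{-|A|}e^{-\Lambda_k}b_k .$$
Pick $\theta+v_k\in G_k$. For $u\in[0,1]$, set
$$T_k=\frac{2\kappa\Lambda_k}{|v_k|^2},\qquad X_k(u)=\frac{x_{uT_k}}{\sqrt{T_k\Lambda_k}},\qquad f_k(u)=(1+\varepsilon)g(u)\frac{v_k}{|v_k|}.$$
Let $\zeta=\varepsilon/(9\sqrt{2\kappa})$, and let $H_k$ be the event that $\sup_u|X_k(u)-f_k(u)|\le3\zeta$.

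On $H_k$, consider a period $t=uT_k$ with $u\in[\kappa^{-2},1]$. Since $T_k$ is of order $4^k\Lambda_k$, we have $k\le n\le k+O(\log\Lambda_k)$. Thus $\Lambda\sim\Lambda_k$, $b_n\le b_k$, and $t$ is $K$-regular for a fixed $K$. By Lemma A.2(b), for $\phi\in G_k$ and large $k$,
$$\frac{\ell_t(\phi)}{\Lambda_k}\ge(1+\varepsilon)(1+\kappa u)-3\zeta\sqrt{2\kappa}-\kappa u-o(1)\ge1+\frac\varepsilon2 .$$
Hence $Y_t\ge c\Lambda_k^{-|A|}e^{\varepsilon\Lambda_k/2}\ge1$. By Lemma A.2(c), every period in $[\kappa^{-2}T_k,T_k]$ is exceptional when $k$ is large.

I now show that infinitely many $H_k$ occur with positive probability. For small $\delta>0$, define
$$E_k=\Big\{\sup_{\delta\le u\le1}|X_k(u)-X_k(\delta)-f_k(u)+f_k(\delta)|<\zeta\Big\},\qquad F_k=\Big\{\sup_{u\le\delta}|X_k(u)|\ge\zeta\Big\}.$$
Using (F2), fix $\delta$ so small that $|f_k|\le\zeta$ on $[0,\delta]$ and $P(F_k)\le Ch_k^{2q'}$. Then $E_k\setminus F_k\subset H_k$.

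Since $J(f_k)=(1+\varepsilon)^2q<q'$, (F4) gives $P(E_k)\ge h_k^{q'}$ for large peaks $k$. Here (F4) is applied along subsequences on which the directions $v_k/|v_k|$ converge.

Restrict the peaks to one residue class modulo a large integer, chosen so that $\sum h_k^{q'}$ still diverges. This is possible by Lemma A.1. The events $E_k$ then depend on disjoint sets of periods, so they are independent. Arbitrarily far out, there is a finite set of these peaks with $1\le\sum h_k^{q'}\le2$. Over such a set,
$$P\Big(\bigcup H_k\Big)\ge P\Big(\bigcup E_k\Big)-\sum P(F_k)\ge1-e^{-1}-o(1).$$
By (F1), $D_1(M)\ge1-\kappa^{-2}$ almost surely. Let $q$ increase to $p$.

*Step 3: the lower bound when $h_k$ does not tend to zero.* Now $p=\infty$. Fix $\eta>0$ such that $h_k\ge\eta$ infinitely often, and take such a $k$ large. Let $\bar P=\pi(S_k)^{-1}\int_{S_k}P_\phi\,d\pi$. For a period $t$, define
$$G=\{\|N_t/t-\theta\|\le3\cdot2^{-k-3}\},\qquad H=\{\pi_t(B_{k+2})>1/2\}.$$
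By Chebyshev's inequality, $P_\phi(G)\le C4^k/t$ for $\phi\in S_k$, and $P_\phi(G^c)\le C4^k/t$ for $\phi\in B_{k+2}$. On $H$, we have $\int_{S_k}L_t\,d\pi\le\int_{B_{k+2}}L_t\,d\pi$. Since $\pi(S_k)\ge\eta b_{k+2}$,
$$\bar P(H)\le\bar P(G)+\frac1{\pi(S_k)}\int_{B_{k+2}}P_\phi(G^c)\,d\pi\le\frac{C4^k}t .$$
Lemma A.3, with $r=2^{-k-2}$, now gives
$$\bar P\big(d_1(t)\le c2^{-k}\big)\le C\big(2^k/\sqrt t+4^k/t\big).$$

Take a large integer $m$ with $c\sqrt m>M$, and let $T=m^24^k$. Apply the last bound to $t\in[m4^k,T]$. Under $\bar P$, the expected fraction of nonexceptional periods up to $T$ is at most $C/\sqrt m$. So the event $E$ that this fraction is at most $2C/\sqrt m$ has $\bar P(E)\ge1/2$.

Under $P$, the second moment of $L_T(\phi)$ is $(1+|v|^2)^T$, which is at most $e^{Cm^2}$ on $S_k$. The inequalities of Jensen and Cauchy–Schwarz give $P(E)\ge e^{-Cm^2}/4$, uniformly in $k$. By (F1), $D_1(M)\ge1-2C/\sqrt m$ almost surely. The constants do not depend on $m$, so $D_1(M)=1$. q.e.d.

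**Proof of Propositions 3 and 4.** Suppose first that $\sum h_k^2=\infty$. Then $\sum\psi(h_k)=\infty$, there is no atom at $\theta$, and $p\ge2$. Proposition 2, applied to every integer $M$, gives the conclusion of Proposition 3.

So assume that $\sum h_k^2<\infty$. Then (R) and Lemma A.2 apply. Take $\alpha\equiv1$ for Proposition 3. With $\omega_k$ as in Lemma A.1, define the measure
$$\sigma=\sum_k\frac{\omega_k}{b_k}\,\pi|_{S_k}.$$
Its mass is $\sum\omega_kh_k$, which is finite exactly when (2) converges. By Lemma A.2(a) and admissibility, $\omega_k/b_k$ is of the same order as $\omega_n/b_n$ on the shells that meet $\Gamma_t$. Thus, in all late periods,
$$c\,\omega_nY_t\le\int_{\{\ell_t\ge\Lambda/2\}}L_t\,d\sigma\le C\omega_nY_t. \tag{5}$$
Also, $\alpha(t)$ is of the same order as $\alpha(4^n)$. So Lemma A.2(c) becomes
$$c\,\omega_n\min(1,Y_t)-o(1)\le\frac{\sqrt t\,d_1(t)}{\alpha(t)}\le\frac{\sqrt t\,d_l(t)}{\alpha(t)}\le C\omega_nY_t+o(1). \tag{6}$$

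If (2) converges, then (F3) and (5) give $\omega_nY_t\to0$. The conclusion follows from (6).

Suppose that (2) diverges. The terms $\omega_kh_k$ tend to zero. So there are finite intervals of indices $I_j$, with $\min I_j\to\infty$, such that the restriction $\sigma_j$ of $\sigma$ to $\bigcup_{k\in I_j}S_k$ has mass in $[1,2]$.

Fix $m>5$. Let $\tau_j$ be the first period in which the martingale $W_t^j=\int L_t\,d\sigma_j$ is at least $m$. This martingale tends to zero by (F3), and $W^j_{t+1}\le W^j_t/\min_a\theta_a$. The stopped martingale is therefore bounded, and optional stopping gives
$$P(\tau_j<\infty)\ge\frac{\min_a\theta_a}m .$$
Also, $W_t^j\le2(1+C2^{-\min I_j})^t$, so $\tau_j\to\infty$.

Consider a late period $t=\tau_j$. The set $\{L_t\le2\}$ contributes at most $4$ to $W_t^j$. The set $\{2<L_t<e^{\Lambda/2}\}$ lies in $\Gamma_t$, so it contributes at most $C\Lambda^{3/2}e^{-\Lambda/2}\le1$. By (5), $\omega_nY_t\ge c(m-5)$, where $c$ does not depend on $m$. Since $m$ is arbitrary, (F1) gives
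$$\limsup_t\omega_nY_t=\infty\quad\text{almost surely.}$$

If $\alpha\equiv1$, then $\omega_n\to\infty$. If $\pi(\{\theta\})>0$, then $Y_t\to0$, by (F3) applied to $\pi$ with that atom removed. In either case, $\omega_n\min(1,Y_t)$ is unbounded, and (6) completes the proof. q.e.d.

**Proof of Corollary 2.** (a) The function $\lambda(t)=\sqrt{\log\log(t+16)}$ is admissible. Treating the cases $h_k\ge k^{-2}$ and $h_k<k^{-2}$ separately gives $\psi(h_k)/\lambda(4^k)\le Ch_k+\psi(k^{-2})$ for $k\ge1$. This is summable, so Proposition 4 applies.

(b) After enlarging $\varepsilon_t$, assume that it is nonincreasing. Then $\alpha(t)=1+\max_{s\le t}\varepsilon_s\lambda(s)$ is admissible and $\alpha(t)=o(\lambda(t))$. Fix a rational completely mixed $\theta$. Choose large integers $n_j$, $j\ge1$, with
$$n_{j+1}\ge2n_j,\qquad \alpha(4^{2n_j})\le2^{-j}\sqrt{\log n_j}.$$
Let $h'_k=2^{-j}/n_j$ for $n_j\le k<2n_j$, and $h'_k=0$ otherwise. These are the hazard rates of a prior $\pi'$ on the rational completely mixed actions. Since $\sum h'_k=1$, we have $\pi'(\{\theta\})>0$. Each $j$ contributes at least $1$ to (2), so that series diverges.

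For any prior $\pi$ and any $s\in(0,1)$, the hazard rates of $(1-s)\pi+s\pi'$ are at least $s\pi'(\{\theta\})h'_k$. Since $\psi(uh)\ge u\psi(h)$ for $u\le1$, (2) diverges for this mixture too.

Hence, for each integer $m$, the priors that have an atom at $\theta$ and make (2) exceed $m$ form a dense set. This set is open, because each $h_k$ is continuous where $\pi(\{\theta\})>0$. Intersect these sets over $m$ and $\theta$, and apply Proposition 4. q.e.d.

**Verification of Example 3.** In both cases, (R) and Lemma A.2 apply, and $V$ is one-dimensional.

(a) Here $e^{-\Lambda_n}$ is of order $n^{-1/p}$, so $\Lambda\sim p^{-1}\log\log t$. Consider a late period with $|x_t|^2\ge2(1+\varepsilon)t\Lambda$. The interval $\{\phi:|v-x_t/t|\le t^{-1/2}\}$ lies in shells whose width is of order $\sqrt{\Lambda/t}$ and whose mass is at least $cb_ne^{-\Lambda}$. So its own mass is at least $cb_ne^{-\Lambda}/\sqrt\Lambda$. By Lemma A.2(b), $\ell_t\ge(1+\varepsilon)\Lambda-1$ on it. Hence $Y_t\ge1$, and the period is exceptional.

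Strassen [64] proved that, for a centered real random walk with unit variance and $0<z<1$, the set $\{t:x_t>z\sqrt{2t\log\log t}\}$ almost surely has upper density $1-\exp(-4(z^{-2}-1))$. Letting $z^2$ decrease to $1/p$ gives $D_l(M)\ge1-e^{-4(p-1)}$. Proposition 2 gives equality.

(b) Let $\theta+v_j$ be the atom in the shell with index $2^j$. This index is a peak, so $\lambda_j:=\Lambda_{2^j}=p^{-1}\log j$. Put
$$T_j=\lambda_j/|v_j|^2,\qquad X_j(u)=\langle x_{uT_j},v_j\rangle/\lambda_j .$$
Fix $\kappa>2p-1$, and $\gamma<1$ with $\gamma(1+\kappa)/2>p$.

By Lemma A.2(a),(d), each late exceptional period $t$ can be attached to an index $j$ such that $\theta+v_j\in\Gamma_t$, $\Lambda\sim\lambda_j$ and $\ell_t(\theta+v_j)\ge(1-o(1))\lambda_j$. By (3) and the definition of $\Gamma_t$, the ratio $u=t/T_j$ lies in a fixed interval $[1/U,U]$. By Lemma A.2(b), $X_j(u)\ge\gamma+u/2$.

Suppose that a path $f$ satisfies this inequality at two points $u_1,u_2\in[1/U,U]$ with $u_2\ge\kappa^2u_1$. Writing $y(u)=f(u)-u/2$, we get
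$$J(f)\ge\frac12\int_0^{u_2}(y')^2+\frac{y(u_2)}2+\frac{u_2}8\ge\frac{\gamma^2}{2u_1}+\frac\gamma2+\frac{u_2}8\ge\frac{\gamma(1+\kappa)}2>p .$$
Such paths form a closed set. By (F4) and the Borel–Cantelli lemma, only finitely many $X_j$ belong to it.

Thus, for large $j$, the periods attached to $j$ lie in an interval $[s_j,\kappa^2s_j]$, with $s_j$ of order $T_j$. Since $T_{j+1}/T_j\to\infty$, it follows that $D_l(M)\le1-\kappa^{-2}$. Let $\kappa$ decrease to $2p-1$. Proposition 2 again gives equality. q.e.d.
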